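# SHARP EXPONENTS FOR LEAKAGE AND BACKWARD RECTIFICATION IN HARD CONCEPT BOTTLENECK MODELS WITH LINEAR HEADS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A concept bottleneck model (CBM) with insufficient concepts can still predict the label by getting some concepts wrong on purpose. We determine how much it can gain per error when the bottleneck is binary, the head is a linear $K$-class classifier, and every concept has frequency bounded away from 0 and 1. Let $J$ be the information that the concepts carry about the label $Y$, plus their total correlation. A model that always predicts $Y$ and makes at most $t$ concept errors satisfies $\mathrm H(Y)\le 3^t\,(J+O(\log(J+2)))$. The bound involves neither $K$ nor the number $d$ of concepts, and the factor $3^t$ is optimal. For sufficiently many uniform concepts and an independent uniform label, label error $\varepsilon$ costs $(1-\varepsilon)\log_3\log K\pm O_\varepsilon(1)$ concept errors on average. We also bound backward rectification, which traces wrong concepts from a corrected label. For independent concepts, independent errors of small rate and a linear label rule, no rectifier removes more than a fraction $O(K^{2/3}\log^2K/d)$ of the errors, and the exponent $2/3$ is optimal. Both results come from bounds on Hamming neighbourhoods of polytopes that lose only a polylogarithm in the number of facets.

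## 1 INTRODUCTION

A CBM (Koh et al., 2020) predicts human-readable concepts and then predicts the label from them, usually with a linear head. When the concepts do not determine the label, joint training rewards the encoder for hiding the missing information in its concept predictions. This is called leakage. A standard defence is to round the predictions to bits (Havasi et al., 2022), so that the encoder can hide information only by making concept errors.

The paper *Decoupling Concept Bottleneck Model* (DCBM) argues that insufficient concepts force a trade-off between concept error and label error. It proves one for least-squares regression with Gaussian weights, when the label dimension is smaller than both the number of known concepts and the number of missing ones. It leaves open the case of many classes, which occurs in its own experiments. It also introduces *backward rectification*, in which an expert supplies the right label and the model must find its wrong concepts. It gives an algorithm for this task, but no limit on what algorithms can achieve.

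For classification, both questions concern how many classes lie within a few flips of a typical concept vector. With an unrestricted head and $d\ge K-1$, a Hamming code puts every class within one flip when $K$ is a power of two. Any trade-off in this regime must therefore come from the geometry of the linear head.

The closest result is due to Bandeira, Ferber and Kwan (2017). They studied the Hamming neighbourhoods of *one hyperplane* and discovered the exponent $3^{-t}$ there. A class region, however, has $K-1$ facets and typically has measure about $1/K$. An argument that loses a power of the number of facets also loses the exponent. Avoiding this loss is our main technical step.

Our contributions are as follows. All assume concept frequencies bounded away from 0 and 1.

• We prove a concept/label trade-off for every encoder, every linear head and every joint law of binary concepts and labels, with or without an implicit branch. Each concept error at most triples the available information, up to a logarithmic term (Theorem 1).

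• We show that the factor $3^t$ is optimal for every $t$. For uniform, uninformative concepts that are sufficiently numerous, we find the optimal concept error up to an additive constant (Theorem 2).

• We prove a reverse vertex-isoperimetric inequality for polytopes, and a polytope version of the Sárközy–Szemerédi and Halász bounds. Both have optimal exponents and polylogarithmic losses (Theorem 3).

• For independent concepts and errors and a linear label rule, we determine the best possible performance of backward rectification at small error rates, up to logarithmic factors (Theorem 4).

## 2 THEORETICAL RESULTS

We first fix the model and then state the trade-off. The proofs are in Appendix C.

### 2.1 HARD CONCEPT BOTTLENECK MODELS

Logarithms and entropies are in base 2 unless marked otherwise. Fix $\kappa\in(0,1/2]$. Implied constants depend only on $\kappa$ and on any displayed subscript.

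Let $C\in\{0,1\}^d$ be the known concepts and $Y$ a label with $K\ge2$ classes. Call the law of $C$ *balanced* if $\Pr(C_i=1)\in[\kappa,1-\kappa]$ for all $i$. The encoder outputs predicted concepts $\hat C\in\{0,1\}^d$ and an arbitrary implicit representation $R$. The prediction is
$$\hat Y=f_R(\hat C),\qquad f_r(x)=\arg\max_y\ \{w_y\cdot x+\beta_y(r)\},\tag{1}$$
with ties broken in a fixed order. This is the additive architecture of DCBM with hard explicit concepts. Constant $R$ gives an ordinary hard CBM. The encoder is unrestricted and may even see $C$ and $Y$.

Let $T$ be the Hamming distance between $\hat C$ and $C$. The concept error is $\mathcal E_C=\mathbb ET$, and the label error is $\mathcal E_Y=\Pr(\hat Y\ne Y)$. Define
$$J=\mathrm I(C;Y,R)+\mathrm{TC}(C),\qquad \mathrm{TC}(C)=\sum_i\mathrm H(C_i)-\mathrm H(C).$$
The total correlation $\mathrm{TC}$ measures redundancy among the concepts. For an ordinary CBM with independent concepts, $J=\mathrm I(C;Y)$.

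### 2.2 MAIN THEOREM

**Theorem 1.** *For every joint law of $(C,Y,\hat C,R)$ with balanced $C$, and every head (1),*
$$\mathbb E\left[3^{-T}\,\mathbf 1\{\hat Y=Y\}\,\log\frac1{\Pr(Y\mid R)}\right]\le\Phi(J):=J+\gamma_0\log(J+2),\tag{2}$$
*where $\gamma_0$ depends only on $\kappa$.*

**Corollary 1.** *Under the same assumptions:*

*(a) If $T\le t$ almost surely, then $\mathrm H(Y\mid R)\le3^t\,\Phi(J)+\mathcal E_Y\log K+1$. If $\mathcal E_Y=0$, the last two terms can be dropped.*

*(b) If $R$ is constant and $Y$ is uniform, then*
$$\mathcal E_C\ \ge\ (1-\mathcal E_Y)\log_3\frac{\log K}{1+J}-O(1).$$

Thus the number of concept errors is bounded below in terms of the ratio between the information needed and the information available. The next theorem gives matching models. Its encoders see an input that determines $C$ and $Y$.

**Theorem 2.** *Let the known concepts be uniform on $\{0,1\}^d$, and let $R$ be constant.*

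*(a) For all integers $t,b\ge1$ there are a dimension $d$, a label given by a linear classifier of known and missing binary concepts, and a model (1), such that*
$$T\le t,\quad \mathcal E_Y\le2^{-b},\quad \mathrm H(Y\mid C)\ge(3^t-1)b,\quad J\le b+O(\log(b+1)),\quad \log K=O(3^tb).$$
*Hence $3^t$ in Corollary 1(a) cannot be replaced by any smaller number.*

*(b) Let $0<\varepsilon<1$ and $d\ge\gamma_\varepsilon K^{2/3}\log K$, for a suitable constant $\gamma_\varepsilon$. There is one linear head with which every $K$-class label admits an encoder satisfying*
$$\mathcal E_Y\le\varepsilon,\qquad \mathcal E_C\le(1-\varepsilon)\log_3\log K+O_\varepsilon(1).$$

When $Y$ is uniform and independent of $C$, part (b) matches Corollary 1(b) up to an additive constant. So rounding the concepts does impose a price on leakage, but the price is only doubly logarithmic in $K$.

## 3 METHODOLOGY

An *$m$-polytope* is the set of points of $\{0,1\}^d$ satisfying $m$ linear inequalities. On a finite set, strict inequalities can be rewritten as weak ones, so each class region of a linear head is a $(K-1)$-polytope. Write $x\oplus S$ for $x$ with the coordinates in $S$ flipped. Write $\Gamma_t(A)$ for the set of points within Hamming distance $t$ of $A$. From now on, $\pi$ is a balanced product measure.

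### 3.1 THE MARGIN LEMMA

We push each facet outward by a margin adapted to its normal vector. The added shell is small, and only a few flips can jump across it.

**Lemma 1.** *There is $\gamma=\gamma(\kappa)\ge1$ with the following property. For all integers $N,L\ge1$, every $w\in\mathbb R^d$ can be assigned a margin $\mu_{N,L}(w)\ge0$ so that the statements below hold. For any $m\le2^L$ inequalities, put*
$$P=\{x:w_a\cdot x\le\theta_a\ \ \forall a\le m\},\qquad P^+=\{x:w_a\cdot x\le\theta_a+\mu_{N,L}(w_a)\ \ \forall a\le m\}.$$
*Call $i$ an* exit *of $x\in P$ if $x\oplus\{i\}\notin P^+$. Then:*

*(a) $\pi(P^+\setminus P)\le\gamma L/\sqrt N$.*

*(b) One set of at most $\gamma mN$ coordinates contains all exits of all points of $P$.*

*(c) The* exceptional set *of points of $P$ with more than $\gamma NL$ exits has measure at most $96\cdot2^{-L}$.*

Part (c) replaces the factor $m$ in (b) by a logarithm. To see why it holds, erase each coordinate with probability about $1/N$. An erased exit can often be recovered, because its other value would violate a facet by more than the remaining erased coordinates typically contribute. Points with many recoverable coordinates are rare.

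### 3.2 NEIGHBOURHOODS OF POLYTOPES

Using the lemma at several scales gives the following theorem, proved in Appendix B.

**Theorem 3.** *Let $A$ be a nonempty $m$-polytope and $t\ge1$.*

*(a) With $\nu=\pi(A)^{3^{-t}}$, we have $\pi(\Gamma_t(A))=O\big(\nu\log^4(2m/\nu)\big)$.*

*(b) If distinct points of $A$ have distance at least $2t+1$, then $|A|/2^d=O_t\big(d^{-t-1/2}\log^{3/2}(2md)\big)$.*

*The exponents $3^{-t}$ and $t+1/2$ are optimal already for $m=2$.*

Theorem 1 needs one more step to remove all dependence on $K$. At the coarser scales, we compare a class with only a small random sample of its competitors.

## 4 HUMAN-MACHINE INTERACTION

We model backward rectification as follows. Let $C\sim\pi$, and let $\hat C$ be obtained by flipping each concept independently with probability $p\in(0,\kappa/8]$. The true label is $Y=f_R(C)$, with $f_r$ as in (1) and $R$ independent of $(C,\hat C)$. For example, $R$ may contain the missing concepts.

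A *rectifier* sees $(\hat C,Y,R)$ and flags a set $F$ of concepts. It may know all the distributions and have unlimited computing power. Let $\mathrm{TP}$ and $\mathrm{FP}$ be the expected numbers of flagged concepts that are wrong and right, respectively. The corresponding rates are $\mathrm{TPR}=\mathrm{TP}/(pd)$ and $\mathrm{FPR}=\mathrm{FP}/((1-p)d)$. Flipping the flagged concepts lowers the expected number of errors from $pd$ to $pd-(\mathrm{TP}-\mathrm{FP})$.

**Theorem 4.** *In this setting:*

*(a) Every rectifier that flags at most $\ell\ge1$ concepts satisfies*
$$\mathrm{TPR}\le\frac{1-\kappa}\kappa\,\mathrm{FPR}+O\!\left(\frac{(K\ell)^{2/3}\log K}d\right).$$

*(b) Every rectifier satisfies $\mathrm{TP}-\mathrm{FP}=O(p\,K^{2/3}\log^2K)$.*

*(c) Let $\pi$ be uniform, so that $\kappa=1/2$. Suppose $K^2\ge64\ell$, $d\ge(K\ell)^{2/3}$ and $p\le(K\ell)^{-2/3}$. Then some linear label rule and some rectifier with at most $\ell$ flags achieve $\mathrm{TPR}-\mathrm{FPR}=\Omega((K\ell)^{2/3}/d)$. For $\ell=1$ they also achieve $\mathrm{TP}-\mathrm{FP}=\Omega(pK^{2/3})$.*

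The proof is in Appendix D. Having an expert check one fixed concept removes $p$ errors on average. A corrected label is therefore worth at most about $K^{2/3}$ such checks. If the label were a Hamming syndrome, it would be worth about $K$ checks for small $p$.

## 5 DISCUSSION AND CONCLUSION

For hard, balanced concepts and linear heads, we have found the optimal exponent of the concept/label trade-off with no restriction on the number of classes. Under independence assumptions we have done the same for backward rectification.

The results have four limitations. (1) Theorem 1 says little when the concepts are highly redundant, as with class-level annotations. Appendix C.3 shows that this is unavoidable. (2) Theorem 2(a) shows tightness on particular tasks; other tasks with the same $J$ may need more errors. (3) Theorem 4 leaves a logarithmic gap, and its rectifier has no additional input-dependent confidence scores. (4) The constants are not optimized, so we make no numerical prediction for existing benchmarks.

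## REFERENCES

A. S. Bandeira, A. Ferber, M. Kwan. Resilience for the Littlewood–Offord problem. *Adv. Math.*, 2017. arXiv:1609.08136.

R. C. Bose, S. Chowla. Theorems in the additive theory of numbers. *Comment. Math. Helv.*, 1962.

K. Clarkson, P. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.*, 1989.

R. Crandall. Some notes on steganography. Manuscript, 1998.

DCBM. *Decoupling Concept Bottleneck Model*. Manuscript.

D. Dubhashi, D. Ranjan. Balls and bins: a study in negative dependence. *Random Struct. Algorithms*, 1998.

M. Espinosa Zarlenga. In defense of information leakage in concept-based models. 2026. arXiv:2606.10669.

G. Halász. Estimates for the concentration function of combinatorial number theory and probability. *Period. Math. Hungar.*, 1977.

M. Havasi, S. Parbhoo, F. Doshi-Velez. Addressing leakage in concept bottleneck models. *NeurIPS*, 2022.

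D. M. Kane. The average sensitivity of an intersection of half spaces. *STOC*, 2014. arXiv:1309.2987.

P. W. Koh et al. Concept bottleneck models. *ICML*, 2020.

A. Mahinpei et al. Promises and pitfalls of black-box concept learning models. 2021. arXiv:2106.13314.

R. O'Donnell, R. Servedio, L.-Y. Tan. Fooling polytopes. *STOC*, 2019. arXiv:1808.04035.

E. Parisini et al. Leakage and interpretability in concept-based models. 2025. arXiv:2504.14094.

R. Paturi, P. Pudlák, F. Zane. Satisfiability coding lemma. *FOCS*, 1997.

Y. Peres. Noise stability of weighted majority. 2004. arXiv:math/0412377.

A. Sárközy, E. Szemerédi. Über ein Problem von Erdős und Moser. *Acta Arith.*, 1965.

# A RELATED WORKS

**Leakage in CBMs.** Mahinpei et al. (2021) documented leakage. Havasi et al. (2022) combined hard concepts with a side channel to control it, and Parisini et al. (2025) measured it by mutual information. Espinosa Zarlenga (2026) argues that incomplete concepts make some leakage necessary for accuracy. DCBM proves a lower bound for squared loss and real-valued concepts. Theorem 1 is a counterpart for classification, and it does not contain that regression bound.

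**Littlewood–Offord theory.** Bandeira, Ferber and Kwan (2017) consider a hyperplane with $d$ nonzero coefficients. They show that the largest possible uniform measure of its $t$-neighbourhood is $d^{-1/(2\cdot3^t)}$ up to polylogarithmic factors, for fixed $t$. They also show that its typical distance from a random point can be as small as $(1+o(1))\log_3\log d$, and no smaller. The base 3 is their discovery, and Appendix C.2 adapts their additive-basis construction. Our converse bounds cover polytopes and whole multiclass partitions, and are stated in terms of measure rather than dimension. Sárközy and Szemerédi (1965) and Halász (1977) proved the bounds $d^{-3/2}$ and $d^{-t-1/2}$ for one hyperplane without short additive relations. Theorem 3(b) extends these exponents to polytopes.

**Techniques.** Lemma 1(a) combines Kane's (2014) sensitivity theorem with the random blocks of Peres (2004). It is close to the Littlewood–Offord theorem for polytopes of O'Donnell, Servedio and Tan (2019). That theorem bounds the measure of a shell; we also need to control the flips that cross it. Our argument for this, Lemma 1(c), is in the spirit of the coding lemma of Paturi, Pudlák and Zane (1997). Sampling competitors follows the idea of Clarkson and Shor (1989).

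# B PROOFS FOR POLYTOPES

## B.1 TOOLS

Besides textbook inequalities, we use two published results.

**Kane (2014, Theorem 1).** If $P\subseteq\{0,1\}^N$ is an intersection of at most $m$ halfspaces, $m\ge2$, and $s$ is uniform, then the expected number of coordinates whose flip changes $\mathbf 1_P(s)$ is $O(\sqrt{N\log m})$.

**Negative association (Dubhashi and Ranjan, 1998).** Throw balls independently into bins. If $\psi_k$ is a nonnegative, nonincreasing function of the set of balls in bin $k$, then $\mathbb E\prod_k\psi_k\le\prod_k\mathbb E\psi_k$.

We also use that one flip multiplies the $\pi$-mass of a point by at most $1/\kappa$.

## B.2 PROOF OF LEMMA 1

Put $\eta=2\kappa/N$, $\lambda=\lceil\sqrt L\rceil$ and $p_i=\pi(x_i=1)$. Let $B$ contain each coordinate independently with probability $\eta$. Let $\rho(w)$ be the smallest median of the Euclidean norm $\|w|_B\|$. Define
$$\mu_{N,L}(w)=2\lambda\rho(w),\qquad \rho_a=\rho(w_a).$$

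**(a)** Let $P'$ be obtained from $P$ by raising each $\theta_a$ by $\rho_a/2$. We show that $\pi(P'\setminus P)=O(\sqrt{L/N})$ for arbitrary thresholds. Applying this $4\lambda$ times gives (a). We may assume $N\ge128L$.

Assign each coordinate independently to one of the blocks $B_1,\dots,B_N$, with probability $\eta$ each, or to no block. Given the blocks, draw the bits $x_i$ independently. They are uniform inside the blocks and Bernoulli with mean $(p_i-\kappa)/(1-2\kappa)$ outside. Then $x\sim\pi$, and the conditional law of $x$ is invariant under flipping any union of blocks.

For fixed $x$ and blocks, the vectors $s\in\{0,1\}^N$ with $x\oplus\bigcup_{k:s_k=1}B_k\in P'$ form an $m$-polytope. Kane's theorem and the invariance give
$$\mathbb E\,\#\{k:\ x\in P',\ x\oplus B_k\notin P'\}=O(\sqrt{NL}).\tag{3}$$

Fix $a$ and let $\Delta_k=w_a\cdot(x\oplus B_k)-w_a\cdot x$. Given the blocks, these are independent Rademacher sums. Their fourth moments are at most three times their squared variances. By Paley–Zygmund and symmetry, $\Delta_k\ge\|w_a|_{B_k}\|/2$ with conditional probability at least $3/32$.

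Let $X_a=\#\{k:\Delta_k\ge\rho_a/2\}$. Each $B_k$ has the law of $B$, so negative association gives
$$\mathbb E\,2^{-X_a}\le\mathbb E\prod_k\Big(1-\tfrac3{64}\mathbf 1\{\|w_a|_{B_k}\|\ge\rho_a\}\Big)\le\big(1-\tfrac3{128}\big)^N\le2^{-N/32}.$$
Hence all $X_a$ exceed $N/64$, except with probability at most $m2^{-N/64}\le2^{-N/128}$.

If $x\in P'\setminus P$, then $w_a\cdot x>\theta_a$ for some $a$, and each block counted by $X_a$ takes $x$ out of $P'$. By (3) and Markov's inequality,
$$\pi(P'\setminus P)\le O(\sqrt{L/N})+2^{-N/128}=O(\sqrt{L/N}).$$

**(b)** An exit $i$ of $x$ has a *witness* $a$ with $w_a\cdot(x\oplus\{i\})>\theta_a+2\lambda\rho_a$. In particular, $|w_{ai}|>\rho_a$. If $n$ coordinates satisfy the last inequality for a given $a$, then
$$(1-\eta)^n\ge\Pr(\|w_a|_B\|\le\rho_a)\ge1/2.$$
So $n\le1/\eta$. Take the union over $a$.

**(c)** Now draw $x\sim\pi$ and $B$ independently. Say that $a$ *isolates* $i$ if
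$$i\in B,\qquad |w_{ai}|>\rho_a,\qquad \|w_a|_{B\setminus\{i\}}\|\le\rho_a.$$
Each $a$ isolates at most one coordinate. When $a$ isolates $i$, write $w_a\cdot x=z_a(x_i)+\xi_a$, where
$$z_a(v)=w_{ai}v+\sum_{j\notin B}w_{aj}x_j+\sum_{j\in B\setminus\{i\}}w_{aj}p_j,\qquad \xi_a=\sum_{j\in B\setminus\{i\}}w_{aj}(x_j-p_j).$$
Let $\mathcal G$ be the event that $|\xi_a|\le\lambda\rho_a$ for every $a$ that isolates a coordinate. Hoeffding's inequality gives $\Pr(\mathcal G^c)\le2me^{-2L}\le2\cdot2^{-L}$.

Call $v\in\{0,1\}$ *forbidden at $i$* if $z_a(v)>\theta_a+\lambda\rho_a$ for some $a$ isolating $i$. This depends only on $B$ and on the bits outside $B$. On $\mathcal G\cap\{x\in P\}$, two facts hold:

- No actual value $x_i$ is forbidden at $i$.
- If an exit $i$ is isolated by one of its witnesses, then $1-x_i$ is forbidden at $i$.

Let $G$ count the exits isolated by a witness. On $\mathcal G\cap\{x\in P,\ G\ge L/\kappa\}$, at least $L/\kappa$ coordinates of $B$ have a forbidden value, and $x$ avoids all forbidden values. Given $B$ and the bits outside it, this has probability at most $(1-\kappa)^{L/\kappa}\le2^{-L}$. Therefore
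$$\Pr(x\in P,\ G\ge L/\kappa)\le3\cdot2^{-L}.\tag{4}$$

Finally, fix $x\in P$ with at least $M=\lceil4L/(\kappa\eta)\rceil=O(NL)$ exits. Choose $M$ of them, with one witness each. Let $G'\le G$ count those isolated by their chosen witness. Each is counted with probability at least $\eta/2$, and only when it lies in $B$. Thus
$$\mathbb EG'\ge M\eta/2\ge2L/\kappa,\qquad \mathbb EG'^2\le M\eta+(M\eta)^2\le2(M\eta)^2.$$
Paley–Zygmund gives $\Pr_B(G'\ge L/\kappa)\ge1/32$. By (4), such points $x$ have measure at most $96\cdot2^{-L}$. $\square$

## B.3 A MULTISCALE BOUND

**Proposition 1.** *Let $t\ge0$ be an integer and $1\le b\le h$. For $0\le j\le t$, let $A_j$ be cut out by the first $m_j$ inequalities of a fixed list, where $m_0\le\dots\le m_t$ and $m_j\le2^{3^jh}$. Then*
$$\pi(\Gamma_t(A_t))\le O(h^42^{-b})\Big(1+\sum_{j=0}^t2^{3^jb-j}\,\pi(A_j)\Big).$$

**Proof** Let $\Lambda=\lceil\gamma'h\rceil$, where $\gamma'\ge\max\{128,2\gamma^3/\kappa\}$ is a sufficiently large constant. Set
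$$g_j=(8^j\Lambda)^4,\qquad \delta_j=g_j2^{-3^jb},\qquad L_j=4^j\Lambda,$$
$$N_{ij}=\big\lceil(\gamma j2^jL_j/\delta_i)^2\big\rceil\qquad(0\le i<j\le t).$$
The claim is trivial if $\delta_0=\Lambda^42^{-b}>1$. Otherwise $b\ge4\log\Lambda\ge28$, and so $\delta_{j+1}\le\delta_j/2$.

*Step 1: nested polytopes.* Put $P_t=A_t$. For $i=t-1,\dots,0$, obtain $P_i$ from $P_{i+1}$ as follows. First keep only the first $m_i$ inequalities. Then, for each $j=i+1,\dots,t$, apply Lemma 1 successively $j$ times with parameters $(N_{ij},L_j)$. This is allowed because $m_i\le2^{L_j}$. For each pair $i<j$ we obtain a chain
$$P_{i+1}\subseteq P^0_{ij}\subseteq P^1_{ij}\subseteq\dots\subseteq P^j_{ij}\subseteq P_i,\qquad P^r_{ij}=(P^{r-1}_{ij})^+.$$

Margins do not depend on the thresholds or on the other inequalities. Hence $P_i$ is also obtained from $A_i$ by performing the enlargements of stages $t-1,\dots,i$ on its $m_i$ inequalities. By Lemma 1(a), stage $i'$ then adds measure at most $\sum_{j\ge1}2^{-j}\delta_{i'}$. Thus
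$$\pi(P_i)\le\pi(A_i)+2\delta_i.\tag{5}$$

*Step 2: decomposition.* Let $U_j$ be the set of points $u$ for which $j$ is the least index with $\operatorname{dist}(u,P_j)\le j$. These sets cover $\Gamma_t(A_t)$, and $U_0=P_0$.

Fix $j\ge1$. Since $P_j\subseteq P_{j-1}$, each $u\in U_j$ equals $x\oplus S$ with $x\in P_j$ and $|S|=j$. Minimality of $j$ gives
$$x\oplus S'\notin P_{j-|S'|}\quad\text{for every nonempty }S'\subseteq S.\tag{6}$$

Consider the $j^2$ applications of Lemma 1 whose second index is $j$. Let $\mathcal H$ be the union of their coordinate sets from part (b), and $Z$ the union of their exceptional sets. By (6) for singletons, every element of $S$ is an exit of $x$ for the pair $P^0_{j-1,j}\subseteq P^1_{j-1,j}$. Hence $S\subseteq\mathcal H$.

For $x\in P_j$, call a set $S$ of size at most $j$ *admissible* if (6) holds and $x\oplus S'\notin Z$ for all $S'\subseteq S$. Subsets of admissible sets are admissible.

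*Step 3: inadmissible sets.* If the set $S$ representing $u\in U_j$ is not admissible, then $u$ is reached from $Z$ by at most $j$ flips in $\mathcal H$. Such points have measure at most
$$96j^2\,2^{-L_j}\,(1+|\mathcal H|/\kappa)^j.$$
We have $|\mathcal H|\le j^2\gamma m_j\max_iN_{ij}$ and $\log\Lambda\le b\le h$. So $\log(1+|\mathcal H|/\kappa)=O(3^jh)$, with a constant independent of $\gamma'$. Since $j3^j=O(4^j)$, the measure is at most
$$2^{-4^j\Lambda+O(j3^jh)}\le2^{-b-j}$$
when $\gamma'$ is large enough.

*Step 4: admissible sets.* Fix $x\in P_j$, and let $n_l$ be the number of admissible sets of size $l$. Then $n_0\le1$. Let $S=\{s_1<\dots<s_l\}$ be admissible with $l\ge1$. Put $i=j-l$ and $x^{(r)}=x\oplus\{s_1,\dots,s_r\}$.

We have $x^{(0)}\in P^0_{ij}$, whereas $x^{(l)}\notin P^l_{ij}$ by (6). So some $r\le l$ satisfies $x^{(r-1)}\in P^{r-1}_{ij}$ and $x^{(r)}\notin P^r_{ij}$. That is, $s_r$ is an exit of the point $x^{(r-1)}\notin Z$. The index $r$ and the admissible set $S\setminus\{s_r\}$ determine $x^{(r-1)}$. Therefore $n_l\le n_{l-1}\cdot j\gamma N_{ij}L_j$.

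Using $j^3\le8^j$ and $\Lambda\ge2\gamma^3/\kappa$, we get
$$\frac{j\gamma N_{ij}L_j}\kappa\le\frac{2\gamma^3}\kappa\cdot\frac{j^3\,256^j\Lambda^3}{\delta_i^2}\le\frac{g_j}{\delta_i^2}.$$
So the points of $U_j$ with an admissible representation have measure at most $\pi(P_j)\prod_{i<j}(g_j/\delta_i^2)$. Since $3^j-2\sum_{i<j}3^i=1$,
$$\delta_j\prod_{i<j}\frac{g_j}{\delta_i^2}=2^{-b}\,\frac{g_j^{\,j+1}}{\prod_{i<j}g_i^2}=\delta_0\Big(\frac{64}\Lambda\Big)^{4j}\le\delta_02^{-j}.$$
Combining this with (5) and Step 3 gives
$$\pi(U_j)\le\big(2^{3^jb}\pi(A_j)+2\big)\,\delta_02^{-j}+2^{-b-j}.$$
This also holds for $j=0$, by (5). Sum over $j$. $\square$

## B.4 PROOF OF THEOREM 3

**(a)** Put $b=\log(1/\nu)$. If $b<1$, the claim is trivial. Otherwise apply Proposition 1 with every $A_j=A$ and $h=b+\log m$. The sum is at most 2, because $\pi(A)=2^{-3^tb}$.

For optimality, take the hyperplanes of Bandeira, Ferber and Kwan (2017, Theorem 1.9), recalled in Appendix A. They have measure $O(d^{-1/2})$ by the Erdős–Littlewood–Offord inequality.

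**(b)** Take $\pi$ uniform and $L=\lceil\log m+(2t+1)\log(d+1)\rceil$. The radius-$t$ balls around points of $A$ are disjoint, so $\pi(A)=O_t(d^{-t})$. This suffices if $d<2\gamma L$.

Otherwise $d\ge4t$. Apply Lemma 1 $t$ times with $N=\lfloor d/(2\gamma L)\rfloor$ to obtain $A=P^0\subseteq\dots\subseteq P^t$. The points within distance $t$ of an exceptional set have measure at most $96t(d+1)^t2^{-L}=O_t(d^{-t-1})$.

Start from any other point of $A$ and make $t$ distinct flips, avoiding at step $r$ the exits for $P^{r-1}\subseteq P^r$. Each step has at least $d-d/2-t\ge d/4$ choices. We reach at least $(d/4)^t/t!$ points of $P^t\setminus A$, and different starting points reach disjoint sets. Hence
$$\big(\pi(A)-O_t(d^{-t-1})\big)\frac{(d/4)^t}{t!}\le\pi(P^t\setminus A)\le\frac{t\gamma L}{\sqrt N}=O_t\big(L^{3/2}d^{-1/2}\big).$$

For optimality, Bose and Chowla (1962) give positive integers $v_1,\dots,v_d=O_t(d^t)$ such that distinct multisets of $t$ of them have distinct sums. Put $w_i=v_i+3t\max_kv_k$. No nonempty signed sum of at most $2t$ distinct $w_i$ vanishes. So every level set of $w\cdot x$ has minimum distance at least $2t+1$. Since $\operatorname{Var}(w\cdot x)=O_t(d^{2t+1})$, some level set has measure $\Omega_t(d^{-t-1/2})$. $\square$

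# C PROOFS FOR THE CONCEPT/LABEL TRADE-OFF

## C.1 MAIN RESULTS

We first treat labels that are independent of the concepts.

**Proposition 2.** *Let a linear head have class regions $A_y$, and let $q$ be any distribution on its classes. For $q(y)>0$, put*
$$\varphi(x,y)=3^{-\operatorname{dist}(x,A_y)}\log\frac1{q(y)},$$
*with $\varphi=0$ if $A_y$ is empty. Then $(\pi\otimes q)(\varphi\ge b)=O(b^42^{-b})$ for all $b\ge1$.*

**Proof** Only classes with $0<q(y)\le2^{-b}$ contribute. For such a class, let $t_y$ be the largest integer $t$ with $q(y)\le2^{-3^tb}$. Then $\{x:\varphi(x,y)\ge b\}=\Gamma_{t_y}(A_y)$.

At each $x$, the scores and the tie-breaking rule order the classes totally. Draw $Y_1,Y_2,\dots$ independently from $q$, and put $m_j=\lfloor2^{3^jb}\rfloor$. Let $A^y_j$ be the set of points at which none of $Y_1,\dots,Y_{m_j}$ is ranked strictly above $y$. It contains $A_y$ and is cut out by the first $m_j$ inequalities of one list. Proposition 1 with $h=b$ gives
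$$\pi(\Gamma_{t_y}(A_y))\le O(b^42^{-b})\Big(1+\sum_{j\le t_y}2^{3^jb-j}\pi(A^y_j)\Big).\tag{7}$$

Fix $x$, and let $u_y$ be the $q$-mass of the classes ranked above $y$. Then $\Pr(x\in A^y_j)=(1-u_y)^{m_j}$. The intervals $[u_y,u_y+q(y))$ are disjoint, and $j\le t_y$ implies $m_jq(y)\le1$. Therefore
$$\sum_{y:\,t_y\ge j}q(y)(1-u_y)^{m_j}\le e\sum_{y:\,t_y\ge j}\int_{u_y}^{u_y+q(y)}e^{-m_ju}\,du\le\frac e{m_j}\le2e\,2^{-3^jb}.$$
Average this over $x\sim\pi$. Then multiply (7) by $q(y)$, sum over $y$, and take the expectation over the sample. $\square$

**Proof of Theorem 1** Let $\pi$ be the product of the marginals of $C$, and let $Q=\pi\otimes P_{Y,R}$. Then $\mathrm{KL}(P_{C,Y,R}\,\|\,Q)=J$.

For each $r$, define $\varphi(x,y,r)$ as in Proposition 2, using the head $f_r$ and $q=\Pr(Y=\cdot\mid R=r)$. Integrating the tail bound gives $\mathbb E_Q2^{(1-s)\varphi}=O(s^{-5})$ for $0<s\le1/2$. The Donsker–Varadhan inequality yields
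$$(1-s)\,\mathbb E\varphi(C,Y,R)\le J+\log\mathbb E_Q2^{(1-s)\varphi}\le J+5\log(1/s)+O(1).$$
Taking $s=1/(J+2)$ gives $\mathbb E\varphi\le\Phi(J)$.

If $\hat Y=Y$, then $\hat C$ lies in the region of class $Y$, so $C$ is within distance $T$ of that region. Hence $\varphi(C,Y,R)$ dominates the integrand of (2). $\square$

**Proof of Corollary 1** (a) We have $\mathbb E[1/\Pr(Y\mid R)]\le K$. By Jensen's inequality, the event $\hat Y\ne Y$ contributes at most $\mathcal E_Y\log(K/\mathcal E_Y)\le\mathcal E_Y\log K+1$ to $\mathrm H(Y\mid R)$. It contributes nothing if $\mathcal E_Y=0$. By (2), its complement contributes at most $3^t\Phi(J)$.

(b) Put $a=1-\mathcal E_Y$, and assume $a>0$. Since $\mathbb E[T\mid\hat Y=Y]\le\mathcal E_C/a$, Jensen's inequality and (2) give
$$a\,3^{-\mathcal E_C/a}\log K\le\Phi(J)=O(1+J).$$
Take logarithms and use $a\log(1/a)\le1$. $\square$

## C.2 PROOF OF THEOREM 2

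**The construction.** Fix integers $t,b,r\ge1$. For $1\le j\le t$, put
$$D_j=2^{2\cdot3^{j-1}b+1},\qquad \Pi_j=D_1\cdots D_j=2^{(3^j-1)b+j},\qquad r_j=\lceil\log D_j\rceil+j+r.$$
Let $\Pi_0=1$ and $M=\Pi_t$. For each $j$ and each integer $1\le a<D_j$, create a group of $r_j$ coordinates of weight $aM/\Pi_j$. Let $w$ be the resulting weight vector.

Call $x$ *good* if every group contains a zero. A uniform $x$ fails to be good with probability at most $\sum_jD_j2^{-r_j}\le2^{-r}$. Every integer $0\le v<M$ has a mixed-radix expansion $v=\sum_ja_jM/\Pi_j$ with $0\le a_j<D_j$. So from a good $x$, at most $t$ flips increase $w\cdot x$ by exactly $v$.

Since $D_j/\Pi_{j-1}^2=2^{2b+3-2j}$ and $r_j=O(3^j(b+r))$,
$$\operatorname{Var}(w\cdot x)\le M^2\sum_j\frac{r_jD_j}{\Pi_{j-1}^2}=O\big(M^24^b(b+r)\big).\tag{8}$$
The bound on the failure probability, the $t$-flip property and (8) remain valid if $D_t$ is replaced by a smaller integer at least 2, with $M=\Pi_t$ and $r_t$ redefined accordingly.

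**(a)** Take $r=b$. Let the missing concepts be the binary digits of an independent uniform integer $V\in[0,M)$, and put $Y=w\cdot C+V$. The classes are the integers from 0 to $\sum_iw_i+M-1$, so $\log K=O(3^tb)$.

The rule $z\mapsto\arg\max_y(yz-y^2/2)$ returns the class nearest to $z$. Hence $Y$ is a linear classifier of all the concepts, and $f(x)=w\cdot x$ is a linear head. If $C$ is good, the encoder adds $V$ using at most $t$ flips. Otherwise it outputs $C$. Then $\mathcal E_Y\le2^{-b}$ and $\mathrm H(Y\mid C)=\log M\ge(3^t-1)b$.

An integer-valued variable satisfies $\mathrm H(Y)\le\frac12\log\big(2\pi e(\operatorname{Var}Y+\frac1{12})\big)$. With (8), this gives
$$J=\mathrm H(Y)-\log M\le b+O(\log(b+1)).$$
If Corollary 1(a) held with a factor $\alpha\in[1,3^t)$, it would imply $(3^t-1)b\le(\alpha-1)b+O_t(\log(b+1))$. This fails for large $b$.

**(b)** Take $b=1$ and $r=\lceil\log(3/\varepsilon)\rceil$. Let $t$ be least with $\Pi_t\ge K$, so that $t\le\log_3\log K+1$. Replace $D_t$ by $\lceil K/\Pi_{t-1}\rceil$, so that $K\le M<2K$. Since $D_j\le8\Pi_{j-1}^2$, we have $D_j\le2\Pi_j^{2/3}$. The construction therefore uses $O_\varepsilon(K^{2/3}\log K)$ coordinates.

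Add $n_0$ coordinates of weight $M$, and give all remaining coordinates weight zero. Let $z=w\cdot x$ and $\theta=\lfloor\mathbb Ez\rfloor$. The head returns the element of $\{0,\dots,K-1\}$ nearest to $z-\theta$.

To reach class $y$, write $y+\theta-z=a_0M+v$ with $a_0\in\mathbb Z$ and $0\le v<M$. By (8) and Chebyshev's inequality, except with probability $\varepsilon/3$, we have $|a_0|=O_\varepsilon(\sqrt{n_0})$ for all $y$ at once. Choose $n_0=n_0(\varepsilon)$ so large that:

- this bound is at most $n_0/3$; and
- except with probability $\varepsilon/3$, the added coordinates contain at least $n_0/3$ zeros and at least $n_0/3$ ones.

Then, on a set of measure at least $1-\varepsilon$, every class is within $t+n_0$ flips. Choose a subset of it with measure in $[1-\varepsilon,\,1-\varepsilon+2^{-d}]$. On this subset the encoder moves $C$ into class $Y$, and elsewhere it outputs $C$. This gives both bounds. $\square$

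## C.3 DISCUSSION OF THE ASSUMPTIONS

Let $Y$ be uniform and independent of $C$, and let $K$ be large. Each example below shows that Corollary 1(b) fails if one ingredient is removed.

**Linear head.** Let $K$ be a power of two, and take $K-1$ uniform concepts. One flip sets their Hamming syndrome to any value. This is matrix embedding (Crandall, 1998).

**Hard concepts.** Suppose the head receives real activations and only their signs are scored. Unless all signs agree, their sum can be set to $Y$ without any concept error.

**Balance.** With $K$ concepts that are always zero, one flip writes $Y$ in one-hot form.

**Total correlation.** Take $K$ duplicated pairs $x_y=x'_y$ of fair bits, with scores $x_y-x'_y$. One flip makes any chosen class win.

# D PROOF OF THEOREM 4

For (a) and (b), condition on $R$, which may include the rectifier's own randomness. Write $f=f_R$ and $F=F(\hat C,Y)$. Let $\deg_y(x)$ be the number of neighbours of $x$ in class $y$.

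**Lemma 2.** *For every linear head with $K$ classes and every integer $\ell\ge1$,*
$$X_\ell:=\mathbb E_{x\sim\pi}\sum_{y\ne f(x)}\min\{\ell,\deg_y(x)\}=O\big((K\ell)^{2/3}\log K\big).$$

**Proof** Apply Lemma 1 to each class region $A_y$, with $N=\lceil(K\ell)^{2/3}\rceil$ and $L=\lceil2\log K\rceil$. Points of $A_y^+\setminus A_y$ contribute at most $\ell\gamma L/\sqrt N$ to the term of $y$.

If $x\notin A_y^+$ and $x\oplus\{i\}\in A_y$, then $i$ is an exit of $x\oplus\{i\}$. By Lemma 1(b) and (c), points outside $A_y^+$ contribute at most
$$\kappa^{-1}\big(\gamma NL\,\pi(A_y)+96\cdot2^{-L}\gamma KN\big).$$
Summing over $y$ gives $O(K\ell L/\sqrt N+NL)$. $\square$

**(a)** Put $\omega=\frac{p(1-\kappa)}{(1-p)\kappa}$, so that $\omega\le p/\kappa\le1/8$. Given $\hat C$, the concept errors are independent, and each has odds at most $\omega$. Changing the $i$th true concept therefore gives
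$$\mathrm{TP}\le\omega\sum_i\Pr\big(\hat C_i=C_i,\ i\in F(\hat C,f(C\oplus\{i\}))\big).$$
The outcomes with $f(C\oplus\{i\})=f(C)$ contribute at most $\mathrm{FP}$ to the sum. For each $y\ne f(C)$, at most $\min\{\ell,\deg_y(C)\}$ indices satisfy both $f(C\oplus\{i\})=y$ and $i\in F(\hat C,y)$. Thus
$$\mathrm{TP}\le\omega\,(\mathrm{FP}+X_\ell).\tag{9}$$
Divide by $pd$ and apply Lemma 2.

**(b)** Put $\ell=\lceil4\log K\rceil$. Apply (9) to the rectifier that keeps $F$ when $|F|\le\ell$ and otherwise flags nothing. It shows that the outcomes with $|F|\le\ell$ contribute at most $\omega X_\ell=O(pK^{2/3}\log^2K)$ to $\mathrm{TP}-\mathrm{FP}$.

Now fix $\hat c$ and $y$ with $s=|F(\hat c,y)|>\ell$. Flipping this set gains at most $s$, and the gain is positive only if more than half of its elements are wrong. Given $\hat C=\hat c$ alone, that event has probability at most
$$2^s\omega^{s/2}=(4\omega)^{s/2}\le8\omega\,2^{-s/2}.$$
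Summing over the $K$ values of $y$, these outcomes contribute at most $8\omega K\max_{s>\ell}s2^{-s/2}=O(p)$.

**(c)** Put $g=\lfloor(K^2/(64\ell))^{1/3}\rfloor\ge1$ and $D=g\ell$. Then
$$\tfrac18(K\ell)^{2/3}\le D\le\tfrac14(K\ell)^{2/3},\qquad pD\le\tfrac14,\qquad K\ge8g\sqrt D.$$
Give concept $i\le D$ the weight $w_i=\lceil i/\ell\rceil$, and give the other concepts weight zero. The classes are $K$ consecutive integers whose midpoint is within $1/2$ of $\mathbb E[w\cdot C]$. The label is the class nearest to $w\cdot C$.

Since $\operatorname{Var}(w\cdot C)\le g^2D/4$, with probability at least $3/4$ the label is not one of the two extreme classes. In that case $Y=w\cdot C$, and the rectifier flags those of the first $D$ concepts that have weight $|Y-w\cdot\hat C|$. Otherwise it flags nothing.

If the label is not extreme and exactly one of the first $D$ concepts is wrong, that concept is flagged. The errors are independent of $C$, so
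$$\mathrm{TP}\ge\tfrac34\,pD(1-pD)\ge\tfrac9{16}\,pD.$$
Any flag requires an error among these $D$ concepts, so $\mathrm{FP}\le\ell pD$. Hence
$$\mathrm{TPR}-\mathrm{FPR}\ge\frac Dd\Big(\frac9{16}-\frac{p\ell}{1-p}\Big)\ge\frac D{5d}.$$
For $\ell=1$, a false flag requires two errors among these concepts. Then $\mathrm{FP}\le(pD)^2/2\le pD/8$, and $\mathrm{TP}-\mathrm{FP}\ge7pD/16$. $\square$
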